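\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\title[A Subcubic Bound for Singleton-Optimal LRCs]{A Subcubic Upper Bound on Lengths of Singleton-Optimal Linear Locally Repairable Codes of Distance $4t+2\geq 14$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{open}{Open Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
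\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\begin{abstract}
We study how long a $q$-ary linear locally repairable code can be if it meets the Singleton-type bound. For fixed minimum distance $d\ge5$ and locality $r\ge d-1$, the best upper bound in the literature on the length $n$ comes from sphere packing, and it is $O(q^3)$ unless $d\equiv1\pmod 4$.

We improve this bound by a power of $q$ for every $d\equiv2\pmod4$ with $d\ge14$. For such $d$ and every $r\ge2$ we prove
\[n\le 10d^2q^{3-\frac{4}{9d-26}}+10dr.\]
The field is arbitrary, $r+1$ need not divide $n$, and recovery sets may overlap. The proof uses two mixed moments of the dual code that the sphere-packing bound ignores. We also give the packing bounds for general $d\ge5$ in an explicit form that needs no assumption on the recovery sets. It follows that for fixed $d\ge5$ and $r$ the length is $O(q^{3-\varepsilon})$ for some $\varepsilon=\varepsilon(d)>0$, except possibly when $r\ge d-1$ and either $d\equiv0,3\pmod4$ or $d\in\{6,10\}$. In those cases we obtain only $O(q^3)$.
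\end{abstract}

\maketitle

\section{Introduction}
In a distributed storage system the most frequent failure is the loss of one node, and it should be repaired without reading many other nodes. Locally repairable codes are designed for this purpose. A code has locality $r$ if each coordinate of a codeword can be computed from at most $r$ of the remaining coordinates. Its minimum distance measures the protection against larger failures.

All codes in this paper are linear and nonzero. We write $[n,k,d;r]$ for the parameters of a code of length $n$, dimension $k$, minimum distance $d$ and locality $r$. Gopalan et al.\ \cite{GHSY12} proved the Singleton-type bound
\begin{equation}\label{eq:singleton}
d\le n-k-\left\lceil\frac kr\right\rceil+2,
\end{equation}
and a code is \emph{Singleton-optimal} if equality holds.

Nontrivial MDS codes over $\F_q$ are conjectured to have length at most $q+2$. Singleton-optimal codes can be much longer. For fixed $d\ge5$ and $r$ their length is still bounded by a power of $q$, and the problem is to find the right exponent. In this paper we lower the known exponent for an infinite family of distances.

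Throughout, constants implied by $O(\cdot)$ may depend on $d$ and $r$. We define integers $a,b,s$ by
\begin{equation}\label{eq:abs}
d-2=a(r+1)+b\quad\text{with }0\le b\le r,\qquad s=r\left\lceil\frac kr\right\rceil-k.
\end{equation}
Thus $0\le s\le r-1$ and $a+1=\lceil (d-1)/(r+1)\rceil$.

\subsection{Known results}
The first bounds were proved under the constraint that the coordinates are partitioned into recovery sets of size $r+1$. Guruswami, Xing and Yuan applied the Hamming bound to an auxiliary code, and Xing and Yuan sharpened their result.

\begin{prop}[see \cite{GXY19,XY18}]\label{prop:GXY}
Under the constraint, a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $d\ge5$ satisfies $n=O(q^3)$. Moreover, $n=O(q^{3-4/(d-1)})$ if $d\equiv1\pmod4$, and $n=O(q^2)$ if the remainder of $d$ modulo $r+1$ lies in $\{2,3,4,5\}$.
\end{prop}

\begin{prop}[see \cite{CFXHF,FCXF}]\label{prop:small}
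Under the constraint, $n=O(q^{3/2})$ if $d=6$ and $r\in\{2,3\}$.
\end{prop}

Our starting point is the paper of Liu, Wu, Xing and Yuan \cite{LWXY}. Besides bounds for $d=5,6,7$ and for $d$ proportional to $n$, it contains the following two results, which we quote for fixed $d$ and $r$.

\begin{prop}[see {\cite[Theorem 1.4(iv) and Section 4.2]{LWXY}}]\label{prop:LWXY}
Consider a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $d\ge5$.
\begin{itemize}
\item[{\rm (i)}] Let $d'=d-2$ if $d\equiv1,2\pmod4$, and $d'=d-3$ otherwise. Without the constraint,
\[n=O\left(q^{g/\lfloor (d-1)/4\rfloor-1}\right),\qquad\text{where } g=\min\left\{d',\frac{rd'+s}{r+1}\right\}.\]
\item[{\rm (ii)}] Assume the constraint and $d\ge r+2$. If $d\equiv4j-i\pmod{r+1}$ with $1\le j\le r/4$ and $i\in\{-1,0,1,2\}$, then $n=O(q^{3-1/j})$.
\end{itemize}
\end{prop}

The hypothesis $d\ge r+2$ in (ii) is not repeated in the summary \cite[Theorem 1.5]{LWXY}. It is part of the theorem proved there, and the proof, which begins by deleting a whole recovery set, needs it. So (ii) does not apply when $r\ge d-1$.

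More recently, Zhou and Cao \cite{ZC} bounded the length of optimal $(r,\delta)$-locally repairable codes without any constraint. For ordinary locality their bound is $O(q^{(d-2)/\lfloor(d-1)/4\rfloor-1})$. Fang and Zhang \cite{FZ} obtained much smaller bounds for cyclic codes. For general codes with $d\equiv2\pmod4$ and $r\ge d-1$, the exponent has stayed at $3$ since \cite{GXY19}; see the overview in \cite[Section I]{FZ}.

As for constructions, Tamo and Barg \cite{TB14} reached length about $q$. For $r\ge d-1$ there are Singleton-optimal codes of length $\Omega(q^{1+1/\lfloor(d-3)/2\rfloor})$ \cite{GXY19}. Xing and Yuan \cite{XY18} improved this and conjectured that the maximum length is at most $q^{1+O(1/d)}$.

\subsection{Our results and comparison}
None of our results assumes the constraint or the MDS conjecture. The main one is the following.

\begin{theorem}[see Section \ref{sec:4}]\label{thm:main}
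Let $d=4t+2$ with $t\ge3$, and let $r\ge2$. Every $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code satisfies
\[n\le10d^2q^{3-\frac1{9t-2}}+10dr.\]
\end{theorem}

The exponent equals $3-4/(9d-26)$, and it is new for all $r\ge d-1$. The saving has order $1/d$, as does the saving in Proposition \ref{prop:GXY} for $d\equiv1\pmod4$.

\begin{center}
Table I\\ Upper bounds for $d\equiv2\pmod4$ and $r\ge d-1$\\ \smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline\hline
Distance & \cite{GXY19,XY18} & \cite{LWXY,ZC} & Theorem \ref{thm:main}\\ \hline
$14$ & $O(q^3)$ & $O(q^3)$ & $O(q^{3-1/25})$\\ \hline
$18$ & $O(q^3)$ & $O(q^3)$ & $O(q^{3-1/34})$\\ \hline
$22$ & $O(q^3)$ & $O(q^3)$ & $O(q^{3-1/43})$\\ \hline
$4t+2\ge14$ & $O(q^3)$ & $O(q^3)$ & $O(q^{3-1/(9t-2)})$\\ \hline\hline
\end{tabular}
\end{center}
\medskip

Let us explain where the gain comes from. For $d=4t+2$, the packing argument uses only that no nonzero codeword has weight at most $4t$. We also use that none has weight $4t+1$. Take a random dual codeword. Let $X$ count the pairs, and $Y$ the triples, in a fixed family of subsets of recovery sets on which it is proportional to the local check, and center and normalize both counts. The minimum distance determines $\E[X^iY^j]$ whenever $2i+3j\le 4t+1$. If the code is long, the zero word makes a large positive contribution to $\E[X^{2t-1}Y]$, which other words must cancel. Since counts are nonnegative, $X$ and $Y$ are bounded below. Together with the moment $\E[X^{2t-4}Y^3]$, this limits the possible cancellation.

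The interpretation of minimum distance as limited independence in the dual code goes back at least to Delsarte \cite{Del73}. Moments of a single count were used in \cite{BGP,PYY} to study the probability that bits with limited independence are all equal to one. Linear programming bounds for locally repairable codes appear in \cite{ABHMT,GJR,LWX}. Our new ingredient is the two-variable inequality of Lemma \ref{lem:key}.

Our second result covers all distances $d\ge 5$.

\begin{theorem}[see Section \ref{sec:3}]\label{thm:general}
Consider a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $d\ge5$, and put $n_0=3dr(r+1)$.
\begin{itemize}
\item[{\rm (i)}] If $s<b$, then $n\le n_0$. This applies whenever $d\equiv1\pmod{r+1}$.
\item[{\rm (ii)}] For every integer $j$ with $1\le j\le(d-1)/4$,
\[n\le\frac{2j}{r}\cdot\frac{q^{4-\gamma_j/j}}{q-1}+n_0,\qquad\text{where }\gamma_j=\left\lceil\frac{d-1}{r+1}\right\rceil-\left\lceil\frac{d-1-4j}{r+1}\right\rceil.\]
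\item[{\rm (iii)}] If $r\in\{2,3\}$ and $d\equiv6\pmod{r+1}$, then $n\le(r+1)(q^{3/2}+q)+n_0$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:general} uses known methods, namely the packing and shortening arguments of \cite{GXY19,XY18,LWXY}. Its role is to free the resulting bounds, and Proposition \ref{prop:small}, from the constraint. Nonexistence results of the type (i) go back to \cite{GHSY12,SDYL,WZ}. Table II lists some entries of \cite[Theorem 1.4]{LWXY} that it improves.

\begin{center}
Table II\\ Upper bounds for small distances without the constraint\\ \smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline\hline
$(d,r)$ & \cite[Theorem 1.4]{LWXY} & Theorem \ref{thm:general}\\ \hline
$(5,3)$, $(7,2)$ & $O(q)$ & $O(1)$\\ \hline
$(6,4)$, $(7,5)$ & $O(q^2)$ & $O(1)$\\ \hline
$(6,2)$, $(6,3)$ & $O(q^2)$ & $O(q^{3/2})$\\ \hline
$(8,r)$ with $r\ge7$ & $O(q^4)$ & $O(q^3)$\\ \hline\hline
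\end{tabular}
\end{center}
\medskip

The two theorems together restrict the parameters for which cubic length could occur.

\begin{cor}[see Section \ref{sec:4}]\label{cor:main}
Fix $d\ge5$ and $r\ge1$. Every $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code has $n=O(q^3)$. Moreover, $n=O(q^{3-4/(9d)})$, except possibly when $r\ge d-1$ and either $d\equiv0,3\pmod4$ or $d\in\{6,10\}$.
\end{cor}

Our method gives no saving in the exceptional cases, and we do not improve the bounds of \cite{LWXY} for $d$ proportional to $n$.

\begin{open}
Let $d\ge7$ with $d\equiv0$ or $3\pmod4$, and let $r\ge d-1$. Is the length of a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code $o(q^3)$?
\end{open}

\subsection{Organization of the paper}
Section \ref{sec:2} collects some probabilistic facts and introduces the vector systems with which we work. In Section \ref{sec:3} we extract such a system from an arbitrary Singleton-optimal code and prove Theorem \ref{thm:general}. Section \ref{sec:4} proves Theorem \ref{thm:main} and Corollary \ref{cor:main}.

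\section{Preliminaries}\label{sec:2}
\subsection{Some basic results on moments}
We write $[n]=\{1,\dots,n\}$. For a real number $x$ let $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. All random variables take finitely many values. We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\E[U^{1-\theta}V^{\theta}]\le\E[U]^{1-\theta}\,\E[V]^{\theta}\qquad(U,V\ge0,\ 0<\theta<1).
\end{equation}
The next two lemmas are standard.

\begin{lemma}\label{lem:uniform}
Let $\varphi$ be a uniformly random linear functional on $\F_q^h$. Its values on linearly independent vectors $\bp_1,\dots,\bp_c$ are independent and uniform in $\F_q$.
\end{lemma}
\begin{proof}
The linear map $\varphi\mapsto(\varphi(\bp_1),\dots,\varphi(\bp_c))$ is onto $\F_q^c$, so its fibers have equal size.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $A_1,\dots,A_M$ be independent $\{0,1\}$-valued random variables of mean $p$, where $Mp\ge1$. For every integer $i\ge0$,
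\[\Bigl|\E\Bigl[\Bigl(\sum_{\nu=1}^M(A_\nu-p)\Bigr)^i\Bigr]\Bigr|\le i!\,(Mp)^{i/2}.\]
\end{lemma}
\begin{proof}
Expand the power, and group the tuples $(\nu_1,\dots,\nu_i)$ by the partition of $[i]$ that records which entries are equal. A partition with a singleton block contributes $0$. For $c\ge2$ we have $|\E[(A_\nu-p)^c]|\le\E[(A_\nu-p)^2]\le p$. Hence a partition with $f$ blocks and no singleton contributes at most $(Mp)^f\le(Mp)^{i/2}$ in absolute value. There are at most $i!$ partitions of $[i]$.
\end{proof}

\subsection{Some basic results on locally repairable codes}
A linear code $\mC\subseteq\F_q^n$ has locality $r$ exactly when every coordinate lies in the support of a word of $\mC^\perp$ of weight at most $r+1$ (see \cite{GXY19}). Such a support is a \emph{recovery set}. The following notion describes the global parity checks on a family of disjoint pieces of recovery sets.

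\begin{defn}
An array $y=(y_{i,j})\in\F_q^{N\times m}$ is \emph{balanced} if each of its rows has sum zero. Its weight is its number of nonzero entries. Given vectors $\bv_{i,j}\in\F_q^h$ for $i\in[N]$ and $j\in[m]$, the \emph{syndrome} of $y$ is $\sum_{i,j}y_{i,j}\bv_{i,j}$. The vectors form an \emph{$(N,m,h,d)_q$-system} if every nonzero balanced array of weight at most $d-1$ has nonzero syndrome.
\end{defn}

We need a propagation rule for systems. It is the counterpart of \cite[Lemma 4.2]{LWXY}.

\begin{lemma}\label{lem:prop}
Suppose that an $(N,m,h,d)_q$-system exists. Let $0\le w\le d-1$, and assume $u:=\lceil w/m\rceil\le N$. Then $h\ge w-u$, and an $(N-u,m,h-w+u,d-w)_q$-system exists.
\end{lemma}
\begin{proof}
As $u\le w\le um$, we can choose a set $S$ of $w$ positions in the last $u$ rows that meets each of these rows. The balanced arrays supported on $S$ form a space of dimension $w-u$. The syndrome map is injective on this space because $w\le d-1$. So its image $U\subseteq\F_q^h$ has dimension $w-u$.

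Reduce the vectors of the first $N-u$ rows modulo $U$. Suppose a nonzero balanced array on these rows has weight at most $d-w-1$ and syndrome in $U$. Adding a suitable balanced array supported on $S$ gives a nonzero balanced array of weight at most $d-1$ with syndrome zero, which is impossible.
\end{proof}

\section{Upper bounds for general distance}\label{sec:3}
\subsection{From codes to systems}
The choice of the parity-check matrix below, and the count of overlapping coordinates, follow \cite[Section 3]{LWXY}.

\begin{lemma}\label{lem:reduce}
Let $\mC$ be a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $d\ge5$. There is an integer $h\ge0$ with the following properties.
\begin{itemize}
\item[{\rm (i)}] We have $h\le d-2-a$, and equality implies $s\ge b$.
\item[{\rm (ii)}] For each $m$ with $2\le m\le r+1$ there is an $(N,m,h,d)_q$-system with
\[N\ge\left\lfloor\frac{r+1}m\right\rfloor\frac n{r+1}-2dr.\]
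\end{itemize}
\end{lemma}
\begin{proof}
Choose words $\bu_1,\dots,\bu_\ell\in\mC^\perp$ of weight at most $r+1$, each covering a coordinate not covered before, until their supports $R_1,\dots,R_\ell$ cover $[n]$. These words are linearly independent. Complete them to a basis of $\mC^\perp$ by the rows of an $h\times n$ matrix $G$, where $h=n-k-\ell$. Let $\bg_1,\dots,\bg_n$ be the columns of $G$.

Let $\mu_x\ge1$ be the number of sets $R_i$ containing the coordinate $x$, and put
\begin{equation}\label{eq:e}
e=\ell(r+1)-n=\sum_{i=1}^\ell(r+1-|R_i|)+\sum_{x=1}^n(\mu_x-1)\ge0.
\end{equation}
With $\kappa=\lceil k/r\rceil$, equality in \eqref{eq:singleton} gives $n=(r+1)\kappa-s+d-2$ and $\ell=\kappa+d-2-h$. Therefore
\[e=(r+1)(d-2-h)+s-(d-2)=(r+1)(d-2-a-h)+s-b.\]
Since $e\ge0$ and $s-b<r+1$, the second expression proves (i). Since $h\ge0$, the first gives $e\le r(d-2)+s\le dr$.

For (ii), let $P_i=\{x\in R_i:\mu_x=1\}$. We have $\mu_x\le2(\mu_x-1)$ when $\mu_x\ge2$, so \eqref{eq:e} yields
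\[\sum_{i=1}^\ell(r+1-|P_i|)=\sum_{i=1}^\ell(r+1-|R_i|)+\sum_{x:\,\mu_x\ge2}\mu_x\le2e\le2dr.\]
Choose $\lfloor|P_i|/m\rfloor$ disjoint $m$-subsets in each $P_i$. Their total number is
\[N\ge\sum_{i=1}^\ell\left(\left\lfloor\frac{r+1}m\right\rfloor-(r+1-|P_i|)\right)\ge\left\lfloor\frac{r+1}m\right\rfloor\frac n{r+1}-2dr.\]

Regard these subsets as the rows of an $N\times m$ array of positions. To a chosen position $x\in P_i$ assign the vector $\bg_x/u_{i,x}$, where $u_{i,x}\ne0$ is the $x$-th entry of $\bu_i$. Given a balanced array $y$, define $\bc\in\F_q^n$ by $c_x=y_x/u_{i,x}$ at the chosen positions $x\in P_i$, and $c_x=0$ elsewhere. Each chosen subset lies in one $R_i$ and meets no other, so $\bc$ is orthogonal to $\bu_1,\dots,\bu_\ell$. Also, $G\bc^T$ is the syndrome of $y$. If the syndrome is zero, then $\bc\in\mC$. As $\bc$ and $y$ have the same weight, $y$ is then zero or has weight at least $d$.
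\end{proof}

\subsection{Upper bounds on code length}
Part (i) of the next lemma is the packing argument of \cite{GXY19}, applied to all pairs in a row. Part (ii) is the standard second-moment bound for points and lines in a plane (cf.\ \cite{Vinh}).

\begin{lemma}\label{lem:pack}
\begin{itemize}
\item[{\rm (i)}] An $(N,m,h,4j+1)_q$-system with $m\ge2$ and $j\ge1$ satisfies
\[N\le j+\frac{2j\,q^{h/j}}{m(m-1)(q-1)}.\]
\item[{\rm (ii)}] An $(N,m,3,6)_q$-system with $m\ge3$ satisfies $N\le q^{3/2}+q$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume $N\ge j$. Consider the balanced arrays with exactly $j$ nonzero rows, each of weight $2$. Any two of them differ in at most $4j$ positions, so their syndromes are distinct. Thus
\[\left(\frac Nj\binom m2(q-1)\right)^j\le\binom Nj\left(\binom m2(q-1)\right)^j\le q^h.\]

(ii) We may assume $N\ge1$. Put $\bp_i=\bv_{i,2}-\bv_{i,1}$, and let $V_i$ be the span of $\bp_i$ and $\bv_{i,3}-\bv_{i,1}$. Then $\dim V_i=2$, and $\bp_j\notin V_i$ for $j\ne i$. For a uniformly random linear functional $\varphi$ on $\F_q^3$, let $Z$ be the number of $j$ with $\varphi(\bp_j)=0$. By Lemma \ref{lem:uniform}, $Z$ has mean $N/q$ and variance $N(q-1)/q^2$. The $N(q-1)$ functionals whose kernel is one of the $V_i$ all have $Z=1$. Hence
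\[\frac{N(q-1)}{q^3}\left(\frac Nq-1\right)^2\le\frac{N(q-1)}{q^2},\]
which gives $N\le q^{3/2}+q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Lemma \ref{lem:reduce} with $m=r+1$ gives an $(N,r+1,h,d)_q$-system with
\begin{equation}\label{eq:nN}
n\le(r+1)N+2dr(r+1)\le(r+1)(N-d)+n_0.
\end{equation}
If $N\le d$, then $n\le n_0$ and all three assertions hold. So assume $N>d$.

Lemma \ref{lem:prop} with $w=d-1$ and $u=a+1$ gives $h\ge d-2-a$. By Lemma \ref{lem:reduce}(i) we get $h=d-2-a$ and $s\ge b$. This proves (i). Note that $d\equiv1\pmod{r+1}$ means $b=r>s$.

For (ii), take $w=d-1-4j$ and $u=\lceil w/(r+1)\rceil$. Then
\[h-w+u=4j-(a+1-u)=4j-\gamma_j,\]
so Lemma \ref{lem:prop} gives an $(N-u,r+1,4j-\gamma_j,4j+1)_q$-system. Since $u+j\le d$, Lemma \ref{lem:pack}(i) shows that
\[N-d\le\frac{2j\,q^{4-\gamma_j/j}}{r(r+1)(q-1)}.\]
Now apply \eqref{eq:nN}.

For (iii), we have $(r,b)=(2,1)$ or $(3,0)$. In both cases $a\ge1$ and $d-6=(a-1)(r+1)$. Take $w=d-6$ and $u=a-1$, so that $h-w+u=3$. Lemmas \ref{lem:prop} and \ref{lem:pack}(ii) give $N-d\le N-u\le q^{3/2}+q$, and \eqref{eq:nN} finishes the proof.
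\end{proof}

\section{Improved upper bounds for $d\equiv2\pmod4$}\label{sec:4}
\subsection{An inequality for mixed moments}
The following lemma makes no reference to codes. For $t=3$ we read $X^{2t-6}$ as $1$.

\begin{lemma}\label{lem:key}
Let $t\ge3$ be an integer, let $\sigma\ge\tau\ge1$, and let $K>0$. Suppose that the random variables $X$ and $Y$ satisfy $X\ge-\sigma$ and $Y\ge-\tau$, and that each of
\begin{equation}\label{eq:four}
\E[X^{2t}],\qquad\E[X^{2t-6}Y^4],\qquad\E[X^{2t-4}Y^3],\qquad\E[X^{2t-1}Y]
\end{equation}
is at most $K$. Then
\[\E\bigl[(X^{2t-1}Y)_+\bigr]\le4K\sigma^{1/3}\tau^{1/9}.\]
\end{lemma}
\begin{proof}
We proceed in three steps.

\emph{Step 1.} Apply \eqref{eq:holder} to the nonnegative variables $U=X^{2t}$ and $V=X^{2t-6}Y^4$, first with $\theta=2/3$ and then with $\theta=1/6$. This gives
\begin{equation}\label{eq:step1}
\E\bigl[X^{2t-4}|Y|^{8/3}\bigr]\le K\qquad\text{and}\qquad\E\bigl[|X|^{2t-1}|Y|^{2/3}\bigr]\le K.
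\end{equation}

\emph{Step 2.} We have the pointwise inequality
\[|Y|^3\le Y^3+2\tau^{1/3}|Y|^{8/3}.\]
It is clear for $Y\ge0$. For $Y<0$ it follows from $|Y|^3=Y^3+2|Y|^3$ and $|Y|\le\tau$. Multiply it by $X^{2t-4}\ge0$ and take expectations. By \eqref{eq:four} and \eqref{eq:step1},
\[\E\bigl[X^{2t-4}|Y|^3\bigr]\le K+2K\tau^{1/3}\le3K\tau^{1/3}.\]
Now \eqref{eq:holder} with $U=X^{2t}$, $V=X^{2t-4}|Y|^3$ and $\theta=1/3$ gives
\begin{equation}\label{eq:step2}
\E\bigl[|X|^{2t-4/3}|Y|\bigr]\le3^{1/3}K\tau^{1/9}.
\end{equation}

\emph{Step 3.} Put $F=X^{2t-1}Y$. If $F<0$, then either $X<0$, so that $|X|\le\sigma$, or $Y<0$, so that $|Y|\le\tau$. Therefore
\[F_-\le\sigma^{1/3}|X|^{2t-4/3}|Y|+\tau^{1/3}|X|^{2t-1}|Y|^{2/3}.\]
Since $F_+=F+F_-$, we conclude from \eqref{eq:four}, \eqref{eq:step1} and \eqref{eq:step2} that
\[\E[F_+]\le K+3^{1/3}K\sigma^{1/3}\tau^{1/9}+K\tau^{1/3}\le4K\sigma^{1/3}\tau^{1/9}.\]
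The last inequality uses $1\le\tau\le\sigma$.
\end{proof}

\begin{rmk}
The exponents $1/3$ and $1/9$ cannot be lowered under the hypotheses of the lemma. Let $\tau\ge2$ and $\Lambda=\sigma^{1/3}\tau^{1/9}$. Let $(X,Y)$ take each of the values
\[(x,y)=(-\sigma,\sigma\Lambda),\quad(\tau^{2/3},-\tau),\quad(\Lambda^3,\Lambda^4)\]
with probability $x^{-2t}$, and the value $(0,0)$ otherwise. The four moments in \eqref{eq:four} are then at most $3$, while $\E[(X^{2t-1}Y)_+]=\Lambda$. This says nothing about the existence of codes attaining Theorem \ref{thm:main}.
\end{rmk}

\subsection{Upper bound on code length when $d=4t+2$}
We first bound systems with an arbitrary number $h$ of global checks.

\begin{theorem}\label{thm:system}
Let $d=4t+2$ with $t\ge3$. Every $(N,3,h,d)_q$-system satisfies
\[N\le2d^2q^{\max\{2,\beta\}},\qquad\text{where }\beta=\frac{9(h-t)-7}{9t-2}.\]
\end{theorem}
\begin{proof}
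Put $M=\lfloor N/2\rfloor$. If $M<q^2$, then $N<2q^2$ and we are done. So assume $M\ge q^2$, and set
\[\sigma=\sqrt{M/q},\qquad\tau=\sqrt{M/q^2}.\]
Then $\sigma\ge\tau\ge1$.

Let $\varphi$ be a uniformly random linear functional on $\F_q^h$, the zero functional included. For $\nu\in[M]$, let $A_\nu$ and $B_\nu$ be the indicators of the events
\[\varphi(\bv_{\nu,1})=\varphi(\bv_{\nu,2})\qquad\text{and}\qquad\varphi(\bv_{M+\nu,1})=\varphi(\bv_{M+\nu,2})=\varphi(\bv_{M+\nu,3}),\]
respectively. Define
\[X=\frac1\sigma\sum_{\nu=1}^M\left(A_\nu-\frac1q\right),\qquad Y=\frac1\tau\sum_{\nu=1}^M\left(B_\nu-\frac1{q^2}\right).\]
Since indicators are nonnegative, $X\ge-\sigma$ and $Y\ge-\tau$.

\emph{Step 1: the moments.} Let $I,J\subseteq[M]$ satisfy $2|I|+3|J|\le4t+1$. The vectors
\[\bv_{\nu,2}-\bv_{\nu,1}\ \ (\nu\in I),\qquad\bv_{M+\nu,2}-\bv_{M+\nu,1},\ \ \bv_{M+\nu,3}-\bv_{M+\nu,1}\ \ (\nu\in J)\]
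are linearly independent. Indeed, a nontrivial relation among them gives a nonzero balanced array with syndrome zero and weight at most $2|I|+3|J|\le d-1$. By Lemma \ref{lem:uniform}, the variables $A_\nu$ $(\nu\in I)$ and $B_\nu$ $(\nu\in J)$ are mutually independent, with means $1/q$ and $1/q^2$, respectively.

Now let $i,j\ge0$ be integers with $2i+3j\le4t+1$. Each term in the expansion of $X^iY^j$ involves at most $i$ of the $A_\nu$ and at most $j$ of the $B_\nu$. So $\E[X^iY^j]$ has the value it would have if all $2M$ indicators were mutually independent. Lemma \ref{lem:moment} and $i+j\le2t$ give
\[|\E[X^iY^j]|\le i!\,j!\le(2t)!.\]
For the four moments in \eqref{eq:four}, the values of $2i+3j$ are $4t$, $4t$, $4t+1$ and $4t+1$. Hence Lemma \ref{lem:key} applies with $K=(2t)!$, and
\begin{equation}\label{eq:upper}
\E\bigl[(X^{2t-1}Y)_+\bigr]\le4\,(2t)!\,\sigma^{1/3}\tau^{1/9}=4\,(2t)!\,M^{2/9}q^{-5/18}.
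\end{equation}

\emph{Step 2: the zero functional.} With probability $q^{-h}$ we have $\varphi=0$. Then all indicators equal $1$, so
\[X=\left(1-\frac1q\right)\sqrt{Mq}\ge\frac12\sqrt{Mq},\qquad Y=\left(1-\frac1{q^2}\right)q\sqrt M\ge\frac12q\sqrt M.\]
It follows that
\begin{equation}\label{eq:lower}
\E\bigl[(X^{2t-1}Y)_+\bigr]\ge4^{-t}M^tq^{t+1/2-h}.
\end{equation}

\emph{Step 3: comparison.} From \eqref{eq:upper} and \eqref{eq:lower} we obtain
\[M^{t-2/9}\le4^{t+1}(2t)!\,q^{h-t-7/9}.\]
The inequality of arithmetic and geometric means gives $(2t-1)!\le t^{2t-1}$, so $(2t)!\le2t^{2t}$. For $t\ge3$ we also have $8(16t^2)^{2/9}\le16\sqrt t\le4^t$. Thus
\[4^{t+1}(2t)!\le8(4t^2)^t\le(16t^2)^{t-2/9}.\]
Hence $M\le16t^2q^\beta$, and $N\le2M+1\le(32t^2+1)q^{\max\{2,\beta\}}\le2d^2q^{\max\{2,\beta\}}$.
\end{proof}

\begin{rmk}
For the same system, Lemma \ref{lem:pack}(i) gives the exponent $h/t-1$. We have $\max\{2,\beta\}<h/t-1$ exactly when $3t<h<9t/2$. So Theorem \ref{thm:system} beats this packing exponent throughout that range, which contains the value $h=4t$ arising from long Singleton-optimal codes with $r\ge d-1$.
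\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $r\ge2$ we have $\lfloor(r+1)/3\rfloor\ge(r+1)/5$. So Lemma \ref{lem:reduce} with $m=3$ gives an $(N,3,h,d)_q$-system with $h\le d-2=4t$ and $N\ge n/5-2dr$. In Theorem \ref{thm:system} we then have
\[\max\{2,\beta\}\le\frac{27t-7}{9t-2}=3-\frac1{9t-2}.\]
Therefore $n\le5N+10dr\le10d^2q^{3-1/(9t-2)}+10dr$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
As $\gamma_1\ge0$, Theorem \ref{thm:general}(ii) with $j=1$ gives $n=O(q^3)$. If $\gamma_j\ge1$ for some $j\le(d-1)/4$, the same result gives $n=O(q^{3-4/(d-1)})$, which suffices. Outside the exceptional cases, one of the following holds.

\emph{Case 1:} $d=r+2$. Then $n=O(1)$ by Theorem \ref{thm:general}(i).

\emph{Case 2:} $d\ge r+3$, so that $a\ge1$. Take $j=\lceil(b+1)/4\rceil$. If $j=1$, then $4j\le d-1$ since $d\ge5$. If $j\ge2$, then $r\ge b\ge4$ and $4j\le b+4\le b+r+2\le d-1$. In both cases $d-1-4j\le a(r+1)$, so $\gamma_j\ge1$.

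\emph{Case 3:} $r\ge d-1$ and $d\equiv1\pmod4$. For $j=(d-1)/4$ we have $\gamma_j=1$.

\emph{Case 4:} $r\ge d-1$, $d\equiv2\pmod4$ and $d\ge14$. Theorem \ref{thm:main} gives $n=O(q^{3-4/(9d-26)})$.
\end{proof}

\begin{rmk}
The restriction $d\ge14$ comes from the moment $\E[X^{2t-6}Y^4]$. It involves four triples, hence twelve coordinates, and so is not determined by the minimum distance when $d=6$ or $10$.
\end{rmk}

\end{document}
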